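# Instability Analysis of Vortex-Mode Vector Solitons: A Sharp Threshold at Strong Saturation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Vortex-mode vector soliton, saturable nonlinearity, oscillatory instability, Morse index, free boundary limit.

**Abstract**

The stability of nodeless, charge-one vortex-mode solitons of the planar saturable Schrödinger system is determined in the limit of strong saturation. It is governed by the ratio $\rho$ of the power of the vortex component to that of the fundamental component. A constant $\rho^*\in(1.24,1.25)$ is given in terms of Bessel functions. Outside any fixed neighborhood of $\rho^*$, and for sufficiently strong saturation, every such soliton is spectrally stable if $\rho<\rho^*$, and is linearly and orbitally unstable if $\rho>\rho^*$. The scalar vortex is included. On bounded ranges of $\rho$, the Morse index equals six on both sides of the threshold.

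## 1 Introduction

Two mutually incoherent light beams in a saturable medium are described by

$$i\partial_t\Phi+\Delta\Phi-\frac{\Phi}{1+|\Phi|^2}=0,\qquad \Phi(t,\cdot):\mathbb R^2\to\mathbb C^2. \tag{1.1}$$

A *vortex-mode vector soliton* is an excited state of the form

$$\Phi=\big(e^{-i\lambda_1t}u(r),\ e^{-i\lambda_2t}v(r)e^{i\theta}\big).$$

García-Ripoll et al. [5] found numerically that such solitons are unstable and decay into dipoles. This observation motivates Zhou's paper [14], where a Morse-type index is used to measure the instability, or riskiness, of a saddle point.

Yang and Pelinovsky [13] showed by perturbation series that a vortex mode is linearly stable when $v$ is small. For larger $v$ they found an oscillatory instability numerically. The break-up of the scalar vortex, $u\equiv0$, was computed by Firth and Skryabin [4]. For power nonlinearities, Mizumachi [10] proved that scalar vortices of large charge are unstable. We know of no published proof of instability for a charge-one vortex mode of (1.1), or of stability away from the small-$v$ regime. Two questions arise:

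(a) Which vortex modes are unstable?

(b) Does the Morse index detect them?

In this paper we answer both questions for nodeless profiles at *strong saturation*. This means that $\lambda_1$ is small, or that the saturation parameter $s=1-\lambda_1$ is close to its upper limit 1. Stability is lost at a definite power ratio, about $1.24$, and the Morse index does not change there. Moderate saturation, higher charges, dipoles, and nonlinear stability below the threshold are not treated.

We show that the waveguide induced by the soliton tends to a disc whose wall is impenetrable but free to move. The motion of the wall survives in the linearized problem as a rank-one boundary condition, and the limit problem can be solved with Bessel functions.

Several tools come from earlier work. The limit form is of the type met in the second variation of Bernoulli free boundary problems [1]; see [9] for the vectorial problem. Factoring out the derivative of a transition layer is a standard device for the Allen–Cahn equation [2]. Our exclusion of non-real eigenvalues uses ideas from Krein signature theory [7, 8].

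Section 2 states the main theorem. Section 3 identifies the limit of the solitons and of their linearizations. The stability analysis is carried out in Section 4, and Section 5 verifies the properties of Bessel functions that it uses.

## 2 Vortex Modes and the Threshold

**DEFINITION 2.1.** *A* vortex mode *is a function $\mathbf U=(u(r),v(r)e^{i\theta})\in H^1(\mathbb R^2;\mathbb C^2)$, with $v>0$ for $r>0$ and either $u>0$ or $u\equiv0$, s.t.*

$$\big(-\Delta+(1+|\mathbf U|^2)^{-1}\big)\mathbf U_j=\lambda_j\mathbf U_j,\qquad j=1,2.$$

*Its* power ratio *is $\rho=\|v\|_2^2/\|u\|_2^2\in(0,\infty]$. Its* Morse index *is its index as a critical point of*

$$\int |\nabla\Phi|^2+\log(1+|\Phi|^2)-\lambda_1|\Phi_1|^2-\lambda_2|\Phi_2|^2$$

*on the real Hilbert space $H^1(\mathbb R^2;\mathbb C^2)$.*

By positivity, $\lambda_1$ is the bottom of the spectrum of the operator in Definition 2.1. We take this as the definition of $\lambda_1$ when $u\equiv0$. Likewise, $\lambda_2$ is the bottom of the spectrum at angular momentum one.

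We assume $\lambda_1<1/3$. If $f$ is the normalized ground state, the trial function $x_1f$ of [11] and the uncertainty inequality give

$$0<\lambda_2-\lambda_1\le\|x_1f\|_2^{-2}\le4\|\partial_1f\|_2^2\le2\lambda_1.$$

In particular $\lambda_2<1$, and $\mathbf U$ is smooth and decays exponentially with its derivatives.

Let $j_{k,n}$ be the $n$th positive zero of $J_k$ and let $t_k=j_{k,1}^2$. Thus

$$t_0\approx5.783186,\quad t_1\approx14.681971,\quad t_2\approx26.3746,\quad t_3\approx40.7065.$$

Put $\varepsilon^2=\lambda_1/t_0$, and use $\varepsilon x$ and $\varepsilon^2t$ as the new space and time variables. With

$$a=\sqrt{u^2+v^2},\qquad V=\frac{\varepsilon^{-2}}{1+a^2},\qquad \mu_j=\varepsilon^{-2}\lambda_j,$$

we have $t_0=\mu_1<\mu_2\le3t_0$ and

$$u''+\frac{u'}r=(V-\mu_1)u,\qquad v''+\frac{v'}r-\frac v{r^2}=(V-\mu_2)v. \tag{2.1}$$

**The linearization.** Perturb $u$ by $W_1e^{i(m\theta-\omega t)}+\overline{W_2e^{i(m\theta-\omega t)}}$, and perturb $v$ in the same way with $W_3,W_4$. This gives the eigenvalue problem

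$$L_mW=\omega SW,\qquad S=\operatorname{diag}(1,-1,1,-1), \tag{2.2}$$

in $L^2((0,\infty),r\,dr;\mathbb C^4)$. Here

$$L_m=-\partial_r^2-\frac1r\partial_r+\frac{\operatorname{diag}(k_i^2)}{r^2}-\operatorname{diag}(\mu_1,\mu_1,\mu_2,\mu_2)+V-2g\,\xi\xi^T,$$

$$(k_i)=(m,\,m,\,m+1,\,|m-1|),\qquad g=\frac{Va^2}{1+a^2},\qquad \xi=\frac{(u,u,v,v)}{\sqrt2\,a}.$$

The sector $-m$ is equivalent to the sector $m$, so we take $m\ge0$. The essential spectrum is real. A vortex mode is *spectrally stable* if (2.2) has no non-real eigenvalue for any $m$.

Let $\mathcal O=\{Q\mathbf U(\cdot-y):Q\in U(2),\ y\in\mathbb R^2\}$. A vortex mode is *orbitally unstable* if there are initial data converging to $\mathbf U$ in $H^2$ whose solutions reach a fixed positive $L^2$-distance from $\mathcal O$.

**The threshold.** We use the classical expansions [12]

$$D_k(z):=\frac{\sqrt z\,J_k'(\sqrt z)}{J_k(\sqrt z)}=k-\sum_{n\ge1}\frac{2z}{j_{k,n}^2-z},\qquad \sum_{n\ge1}\frac2{j_{k,n}^2}=\frac1{2k+2}. \tag{2.3}$$

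Define

$$A(\omega)=2+D_2(t_0+\omega)+D_2(t_0-\omega),\qquad B(\omega)=2+D_3(t_1+\omega)+D_1(t_1-\omega),$$

$$\rho^*=\frac{t_0}{t_1}\max_{\omega\in I}\frac{A(\omega)}{-B(\omega)},\qquad I=(0,t_2-t_0). \tag{2.4}$$

Lemma 5.1 shows that $B<0$ on $I$ and that $1.24<\rho^*<1.25$.

**THEOREM 2.1.** *For each $\delta>0$ there are $\lambda_\delta,c_\delta>0$ s.t. every vortex mode with $\lambda_1<\lambda_\delta$ has the following properties.*

*(a) If $\rho\le\rho^*-\delta$, it is spectrally stable.*

*(b) If $\rho^*+\delta\le\rho\le\infty$, then (2.2) with $m=2$ has an eigenvalue with*

$$c_\delta<\operatorname{Re}\omega<t_1,\qquad c_\delta<\operatorname{Im}\omega<19,$$

*and the vortex mode is orbitally unstable.*

*(c) If $\rho\le1/\delta$, its Morse index is 6.*

In the original time variable, the mode in (b) has growth rate and frequency of order $\lambda_1$. The next result shows that all power ratios occur.

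**THEOREM 2.2.** *For each $\rho\in(0,\infty]$ there are vortex modes with power ratio $\rho$ and arbitrarily small $\lambda_1$.*

*Proof.* We use the original variables. Let $n_1+n_2=P$ and $n_2/n_1=\rho$, and put $\mathcal E(\mathbf U)=\int|\nabla\mathbf U|^2+\log(1+|\mathbf U|^2)$. Minimize $\mathcal E(\mathbf U)+P-\|\mathbf U\|_2^2$ over all $\mathbf U=(u(r),v(r)e^{i\theta})$ with $\|\mathbf U_j\|_2^2\le n_j$. Since $0\le s-\log(1+s)\le s^2/2$ and radial $H^1$ embeds compactly in $L^4$, a minimizer exists. We may take $u,v\ge0$.

Trial functions obtained by dilating fixed profiles to a disc of radius $P^{1/4}$ show that the minimum is $O(\sqrt P\log P)$. Hence $\|\mathbf U_j\|_2^2/n_j\to1$ as $P\to\infty$ whenever $n_j>0$. Each such component solves its equation with

$$0<\lambda_j\le\mathcal E(\mathbf U)/\|\mathbf U_j\|_2^2\to0.$$

Its constraint is active, since otherwise $\lambda_j=1$. The strong maximum principle gives positivity. If $n_1=0$, use $\lambda_1<\lambda_2$. ∎

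## 3 The Limit of Strong Saturation

To prove Theorem 2.1, it suffices to consider an arbitrary sequence of vortex modes with $\varepsilon\to0$ and to prove the conclusions along a subsequence. We suppress the index of the sequence and assume $\rho\to\rho_0\in[0,\infty]$. Define $\alpha,\beta\ge0$ by

$$\alpha+\beta=1,\qquad \beta/\alpha=\rho_0t_1/t_0.$$

Constants $c,C>0$ do not depend on $\varepsilon$.

### 3.1 The profile

Write $U=(u,v)=a(\cos\gamma,\sin\gamma)$ and $\kappa=-a'/a$. The function $G(a)=\varepsilon^{-2}a^{-2}\log(1+a^2)$ is decreasing, and $V\le G(a)$. Put

$$E=|U'|^2+\frac{v^2}{r^2}+\mu_1u^2+\mu_2v^2-a^2G(a).$$

Direct differentiation in (2.1) gives

$$E'=-\frac2r\Big(u'^2+\big(v'-\frac vr\big)^2\Big), \tag{3.1}$$

$$(ra^2\gamma')'=r\,(r^{-2}+\mu_1-\mu_2)\,uv, \tag{3.2}$$

$$a''+\frac{a'}r=(V-s)a,\qquad s:=\mu_1\cos^2\gamma+(\mu_2-r^{-2})\sin^2\gamma-\gamma'^2. \tag{3.3}$$

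Since $E(\infty)=0$, we have $E\ge0$. Therefore

$$\kappa^2+\gamma'^2+r^{-2}+\mu_2\ge G(a). \tag{3.4}$$

**LEMMA 3.1.** *There are numbers $R\to1$ and $b$, with $\varepsilon b\to\infty$, s.t. the following hold.*

*(i) $\mu_2\to t_1$. The normalized ground states of $-\Delta+V$ at angular momenta 0 and 1 converge in $L^2$ to those of the Dirichlet unit disc. Moreover $U/b\to U_0$ in $C^2_{loc}(0,1)$, where the components of $U_0$ are multiples of $J_0(j_{0,1}r)$ and $J_1(j_{1,1}r)$, and $U_0'(1)=-(\sqrt\alpha,\sqrt\beta)$.*

*(ii) $r^2V\to0$ uniformly on $(0,R]$. If $\alpha>0$, then $V\to0$ uniformly there. For each $\eta>0$, $V\to\infty$ uniformly on $[1+\eta,\infty)$.*

*(iii) For each small $\eta>0$, and then all small $\varepsilon$,*

$$\kappa\ge c/\eta,\qquad|\gamma'|\le C,\qquad V|\gamma'|\le C\kappa\qquad\text{on }[1-\eta,\infty),$$

*with constants independent of $\eta$.*

*Proof.* Put

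$$M=(\log(1/\varepsilon))^{1/4},\qquad a_*=M/\varepsilon,\qquad \Lambda=M^4/\varepsilon^2.$$

Then $V\le M^{-2}$ where $a\ge a_*$, and $G(a)\ge2M^2$ where $a\le a_*$.

*Step 1: the exterior.* By the asymptotics of decaying solutions of (2.1), $\liminf_{r\to\infty}\kappa\ge(\varepsilon^{-2}-\mu_2)^{1/2}$. Let $(R,\infty)$ be the largest interval of this form on which $a<a_*$ and $\kappa>1+1/r$. For $t\ge r>R$ we have $ta(t)\le ra(r)e^{-(t-r)}$. Integrating (3.2) from infinity gives $|\gamma'|\le C(1+1/r)$. By (3.4),

$$\kappa^2\ge G(a)-C(1+1/r)^2\qquad\text{on }(R,\infty).$$

Suppose $R\to0$. Then $\kappa\ge M/2$ outside any fixed disc, so the fraction of $\|\mathbf U\|_2^2$ outside any fixed disc tends to zero. This contradicts the Sobolev inequality, since $\|\nabla\mathbf U\|_2^2\le\mu_2\|\mathbf U\|_2^2$.

Thus $R\ge c$. It follows that $a(R)=a_*$ and

$$\kappa\ge\tfrac12G(a)^{1/2},\qquad|\gamma'|\le C\,G(a)^{-1/2}\qquad\text{on }[R,\infty). \tag{3.5}$$

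The second estimate follows by inserting the first into (3.2), since $G(a(r))$ increases with $r$.

Let $b=-a'(R)$ and $e=U(R)/a_*$. Then $b^2\ge\Lambda/2$, $U(R)/b\to0$ and $U'(R)/b=-e+o(1)$. Away from the origin, (2.1) has bounded coefficients as long as $a\ge a_*$. Integrating inward, we find $c_1>0$ s.t. on $[R-c_1,R]$,

$$U'/b=-e+O(R-r)+o(1),\qquad a\ge e\cdot U\ge a_*+\tfrac12b(R-r). \tag{3.6}$$

*Step 2: there are no gaps.* Every interval of length 4 contains a point where $a\le a_*$. Otherwise $V\le M^{-2}$ on a disc of radius 2, which gives $t_0=\mu_1\le t_0/4+o(1)$.

Fix a small $\delta>0$. We claim that $a>a_*$ on $[\delta,R)$ for small $\varepsilon$. Suppose not, and let $r_0$ be the first point of this interval with $a(r_0)\le a_*$. Then $r_0\le\delta+4$ and $r_0<R-c_1$.

Put $\sigma=M^{3/2}/\varepsilon$, and let $r_1$ minimize $a(r)+\sigma|r-r_0|$. Then $a(r_1)\le a_*$ and $|r_1-r_0|\le a_*/\sigma\to0$. By (3.6), $r_1<R-c_1$. On the interval $|r-r_1|\le\ell:=a(r_1)/(2\sigma)$ we have $a\ge a(r_1)/2$, and hence $\ell^2V\le(\varepsilon\sigma)^{-2}\to0$. As $u$ and $v$ are nonnegative, Harnack's inequality and the interior gradient estimate give $|U'(r_1)|\le Ca(r_1)/\ell\le C\sigma$. Thus

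$$E(r_1)=o(\Lambda).$$

Choose a fixed small $c_2>0$ s.t. $c_2\sqrt\Lambda<c_1b/2$ and $G(c_2\sqrt\Lambda)\ge\mu_2+12/\delta^2$. By (3.6), there is a first $r_2>r_1$ with $a(r_2)=c_2\sqrt\Lambda$. On $[r_1,r_2]$,

$$E\le u'^2+2(v'-v/r)^2+\big(3r^{-2}+\mu_2-G(a)\big)a^2\le-rE'.$$

Hence $r_2E(r_2)\le r_1E(r_1)=o(\Lambda)$. Choose $r_3\in[r_2,r_2+4]$ with $a(r_3)\le a_*$. By (3.1),

$$\int_{r_2}^{r_3}\Big(u'^2+r^2\big((v/r)'\big)^2\Big)dr\le\tfrac12r_3E(r_2)=o(\Lambda).$$

It follows that $a(r_2)=o(\sqrt\Lambda)$, a contradiction. The claim is proved, and it implies $R\le\delta+4$.

*Step 3: the limit disc.* Let $R\to R_0>0$. We have $V\to0$ uniformly on $[\delta,R]$ for every $\delta>0$. By (3.5), $1/V\le\varepsilon^2+M^2e^{-M\eta}\to0$ on $[R+\eta,\infty)$.

Now $V\ge0$, and functions supported in the punctured disc are dense in $H_0^1$ of the disc. So the lowest eigenvalues and normalized ground states at angular momenta 0 and 1 converge to those of the Dirichlet disc of radius $R_0$. Since $\mu_1=t_0$, we get $R_0=1$ and $\mu_2\to t_1$.

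Convergence of the Cauchy data at $R$ gives $U/b\to U_0$ with $|U_0'(1)|=1$. A Dirichlet eigenfunction $f$ with eigenvalue $t$ satisfies $f'(1)^2=2t\int_0^1f^2r\,dr$. This identifies $U_0'(1)$ and proves (i).

*Step 4: the core and the layer.* By (3.1) and (i),

$$\mu_1u(0)^2+2v'(0)^2\ge E(0+)\ge cb^2.$$

Since $V>0$, the quotients $u/J_0(j_{0,1}r)$ and $v/J_1(\sqrt{\mu_2}\,r)$ are nondecreasing on $(0,1/2]$. Thus $a\ge cbr$ there, and $r^2V\le C(\varepsilon b)^{-2}\to0$.

On the same interval, $(ru')'\le r\varepsilon^{-2}/a\le C/(\varepsilon^2b)$, so $u'\le o(b)$. If $\alpha>0$, this gives $u\ge u(1/2)-o(b)\ge cb$ on $[0,1/2]$. This proves (ii).

On $[R,\infty)$, (iii) follows from (3.5) and $V\le G(a)$. On $[1-\eta,R]$, (3.6) gives $a\le C\eta b$ and $U/a=e+O(\eta)$. Hence $-a'\ge b/2$ and $\kappa\ge c/\eta$. Then (3.2) bounds $\gamma'$ as in Step 1. Finally, $V\le1$ on this interval. ∎

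### 3.2 The linearized problem

Let $q_m$ be the quadratic form of $L_m$, and put $\tau=(\sqrt\alpha,\sqrt\alpha,\sqrt\beta,\sqrt\beta)/\sqrt2$. Define

$$q_m^0(W)=\sum_{i=1}^4\int_0^1\Big(|W_i'|^2+\big(\frac{k_i^2}{r^2}-\hat t_i\big)|W_i|^2\Big)r\,dr+|W(1)|^2,$$

where $(\hat t_i)=(t_0,t_0,t_1,t_1)$. Its domain consists of the finite-energy functions on $(0,1)$ satisfying

$$W(1)\in\mathbb C\tau.$$

We extend these functions by zero to $r>1$. The associated operator $L_m^0$ has compact resolvent.

**THEOREM 3.1.** *Assume $m\ge2$, or $m\in\{0,1\}$ and $\alpha>0$. Then the forms $q_m$ are uniformly bounded below, and the following hold.*

*(i) If $\|W^\varepsilon\|$ and $q_m(W^\varepsilon)$ are bounded, a subsequence converges in $L^2$ to some $W$ in the domain of $q_m^0$, and $q_m^0(W)\le\liminf q_m(W^\varepsilon)$ along it.*

*(ii) For each $W$ in a core of $q_m^0$, there are $W^\varepsilon\to W$ in $L^2$ with $q_m(W^\varepsilon)\to q_m^0(W)$.*

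*(iii) For large $C_0$, $(L_m+C_0)^{-1}\to(L_m^0+C_0)^{-1}\oplus0$ in norm. For real $\omega_\varepsilon\to\omega$, each min-max value of $L_m-\omega_\varepsilon S$ converges to that of $L_m^0-\omega S$.*

*Proof.* We first rewrite the form on $[r_\eta,\infty)$, where $r_\eta=1-\eta$. There $\psi=-a'$ is positive. By (3.3),

$$p:=\frac{\psi'}\psi=-\frac1r-\frac{V-s}\kappa.$$

Lemma 3.1(iii) gives $|p\gamma'|\le C$ and $-r_\eta p(r_\eta)=1+O(\eta)$. By (3.2), $|\gamma''|\le C\kappa$, so $|s'|\le C\kappa$. Differentiating (3.3) and using $(Va)'=(V-2g)a'$, we obtain

$$p'+\frac pr+p^2=V-2g-s+\frac1{r^2}+\frac{s'}\kappa=V-2g+O(1).$$

Let $\phi=\xi\cdot W$, and let the subscript $\perp$ denote projection orthogonal to $\xi$. We have $|\xi'|=|\gamma'|$ and

$$|\xi\cdot W'|^2=|\xi\cdot W'-p\phi|^2+p(|\phi|^2)'-p^2|\phi|^2-2p\operatorname{Re}(\bar\phi\,\xi'\cdot W).$$

An integration by parts now cancels the singular potential acting on $\phi$:

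$$\begin{aligned}q_m(W)={}&q_m^{\eta}(W)+(1+O(\eta))\,|\phi(r_\eta)|^2\\&+\int_{r_\eta}^\infty\Big(|\xi\cdot W'-p\phi|^2+|(W')_\perp|^2+V|W_\perp|^2+O(|W|^2)\Big)r\,dr.\end{aligned} \tag{3.7}$$

Here $q_m^\eta$ is the part of the integral defining $q_m$ over $(0,r_\eta)$. The constants are independent of $\eta$.

The matrix $V-2g\xi\xi^T$ has norm at most $V$. By Lemma 3.1(ii), it is negligible in $q_m^\eta$. For $m\ge2$ this uses $k_i\ge1$ for all $i$. Thus (3.7), with one fixed $\eta_0$, gives the lower bound.

(i) By (3.7), $W^\varepsilon$ has bounded energy on $(0,r_{\eta_0})$. On $(r_{\eta_0},\infty)$, the functions $(W^\varepsilon_\perp)'$, $V^{1/2}W^\varepsilon_\perp$ and $f=\psi(\phi/\psi)'$ are bounded in $L^2$. By Lemma 3.1(ii), $W_\perp^\varepsilon$ is precompact in $L^2$, and its limits vanish for $r\ge1$.

It remains to control $\phi$. By (3.3), $(r\psi)'\le\mu_2ra$. Together with $\kappa\ge c/\eta$, this gives, for $t\ge r\ge r_\eta$,

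$$t\psi(t)\le2r\psi(r),\qquad N(r):=\int_r^\infty\psi^2t\,dt\le2r\psi(r)a(r)\le C\eta\,r\psi(r)^2. \tag{3.8}$$

Integrating $(\phi/\psi)'=f/\psi$ and using the first inequality, we see that $\phi$ is uniformly bounded on $[r_{\eta_0},2]$. By the second inequality,

$$\int_{r_\eta}^\infty|\phi|^2r\,dr=-\int_{r_\eta}^\infty N'\,|\phi/\psi|^2dr\le C\eta\big(|\phi(r_\eta)|^2+\|\phi\|\,\|f\|\big)\le C\eta.$$

Hence $W^\varepsilon$ is precompact in $L^2$, and each limit $W$ vanishes for $r>1$.

Since $p$ is bounded on $[r_{\eta_0},R]$, the limit has finite energy up to $r=1$. The limit $\xi_0$ of $\xi$ satisfies $\xi_0(1)=\tau$, so $W(1)\in\mathbb C\tau$. Discard the three nonnegative terms under the integral in (3.7). Letting $\varepsilon\to0$ and then $\eta\to0$ proves (i).

(ii) Let $\psi_0=-|U_0|'$, so that $\psi_0(1)=1$. Let $\chi$ be a smooth cutoff vanishing on $[0,r_{\eta_0}]$ and equal to one near $[1,\infty)$. The functions

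$$W=\zeta\chi\psi_0\xi_0+Y,\qquad \zeta\in\mathbb C,\quad Y\in C_c^\infty((0,1);\mathbb C^4),$$

form a core. Take $W^\varepsilon=\zeta\chi\psi\xi/b+Y$. Then $W^\varepsilon\to W$ in $C^1_{loc}(0,1)$. For small $\eta$, the integrand in (3.7) is $O(|W^\varepsilon|^2)$, and its integral is $O(\eta)$ by (3.8). This proves (ii).

(iii) Let $f^\varepsilon\rightharpoonup f$ in $L^2$. By (i) and (ii), the minimizers of $q_m(W)+C_0\|W\|^2-2\operatorname{Re}\langle f^\varepsilon,W\rangle$ converge strongly to the minimizer of the limit problem. Since the limit resolvent is compact, this implies norm convergence. The same argument applies after adding the bounded term $-\omega_\varepsilon S$, and convergence of min-max values follows. ∎

## 4 Stability and Instability Analysis

We first solve the limit problem. Put $(z_i)=(t_0+\omega,\,t_0-\omega,\,t_1+\omega,\,t_1-\omega)$. The equation $L_m^0W=\omega SW$ says that each $W_i$ is a regular solution of Bessel's equation of order $k_i$ with spectral parameter $z_i$, and that

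$$W(1)=\zeta\tau,\qquad\tau\cdot W'(1)+\zeta=0 \tag{4.1}$$

for some $\zeta\in\mathbb C$. Call $\omega$ *nonresonant* if no $z_i$ equals any $j_{k_i,n}^2$. A nonresonant $\omega$ is an eigenvalue exactly when it is a zero of the *dispersion function*

$$\begin{aligned}F_m(\omega)={}&\alpha\big[2+D_m(t_0+\omega)+D_m(t_0-\omega)\big]\\&+\beta\big[2+D_{m+1}(t_1+\omega)+D_{|m-1|}(t_1-\omega)\big].\end{aligned}$$

In particular, $F_2=\alpha A+\beta B$.

For real $\omega$, let $\nu_1\le\nu_2\le\cdots$ be the eigenvalues of $L_m^0-\omega S$. Let $d_1\le d_2\le\cdots$ be the Dirichlet eigenvalues, namely the numbers $j_{k_i,n}^2-z_i$. The Dirichlet subspace has codimension one in the form domain, so

$$\nu_n\le d_n\le\nu_{n+1}. \tag{4.2}$$

**LEMMA 4.1.** *Let $\omega$ be real and nonresonant. The form of $L_m^0-\omega S$ is the direct sum of its Dirichlet part and the one-dimensional form $\frac12F_m(\omega)|\zeta|^2$.*

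*Proof.* Subtract from $W$ the regular solution of the four Bessel equations with boundary value $\zeta\tau$, and integrate by parts. ∎

The recurrence $D_{k+1}(z)=z/(k-D_k(z))-k-1$ gives

$$\begin{gathered}D_1(t_0)=-1,\qquad D_2(t_0)=\frac{t_0}2-2,\qquad D_3(t_0)=\frac{2t_0}{8-t_0}-3>0,\\ D_0(t_1)=0,\qquad D_2(t_1)=-2,\qquad D_4(t_1)=\frac{4t_1}{24-t_1}-4>0.\end{gathered} \tag{4.3}$$

Finally, if $W$ solves (2.2) with non-real $\omega$, self-adjointness gives

$$\langle SW,W\rangle=q_m(W)=0,\qquad\langle SW,Z\rangle=0\quad\forall Z\in\ker L_m. \tag{4.4}$$

### 4.1 The sectors $m\ne2$

**THEOREM 4.1.** *For small $\varepsilon$, $L_m$ is positive definite for all $m\ge3$. If $\rho_0<\infty$, then for small $\varepsilon$ the problem (2.2) has no non-real eigenvalue for any $m\neq2$, and $L_0$ and $L_1$ have negative index 2 and 1, respectively.*

*Proof.* *The case $m\ge3$.* For $m=3$ and $\omega=0$, the Dirichlet part is positive, and $F_3(0)>0$ by (4.3). Lemma 4.1 and Theorem 3.1 give $L_3>0$. Since $L_m\ge L_3$, (4.4) excludes non-real eigenvalues for all $m\ge3$.

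*The case $m=1$.* Translation invariance and $U(2)$ invariance give two exact solutions of (2.2):

$$Z=(u',\,u',\,v'-v/r,\,v'+v/r)\quad\text{with }\omega=0,$$

$$Y=(v,0,0,-u)\quad\text{with }\omega=\omega_\varepsilon:=\mu_2-\mu_1.$$

Moreover $\langle SZ,Z\rangle=-4\int_0^\infty vv'\,dr=0$. Suppose $W$ is an eigenvector with a non-real eigenvalue. By (4.4), the form of $L_1-\omega_\varepsilon S$ vanishes on the three-dimensional span of $Z,Y,W$. Theorem 3.1 then gives $\nu_3\le0$ at $\omega=t_1-t_0$.

At this value of $\omega$ we have $d_1=d_2=0<d_3$, because $2t_1-t_0<t_2$. Hence $\nu_2=0$ by (4.2). The first and fourth components of any null vector are multiples of $J_1(j_{1,1}r)$ and $J_0(j_{0,1}r)$. They vanish at $r=1$, so $\zeta=0$ in (4.1), and the other two components vanish identically. The second condition in (4.1) leaves a one-dimensional kernel. Therefore $\nu_3>0$, a contradiction.

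At $\omega=0$ we have $d_1<0<d_2$, and $F_1(0)=0$ by (4.3). Thus $\nu_1<0=\nu_2<\nu_3$. Since $L_1Z=0$ exactly, $L_1$ has negative index 1.

*The case $m=0$.* Let $f_1=f_2=J_0(j_{0,1}r)$ and $f_3=f_4=J_1(j_{1,1}r)$, and put $h_i=(rf_i'+f_i)/f_i'(1)$. Then $h_i\perp f_i$ and $h_i(1)=h_i'(1)=1$. The $i$th differential expression in $L_0^0$ maps $h_i$ to a multiple of $f_i$.

Let $W\neq0$ be in the domain of $q_0^0$, with $W_i\perp f_i$ for all $i$. Write $W=\zeta(\tau_ih_i)_i+W_D$ with $W_D(1)=0$. Then

$$q_0^0(W)=2|\zeta|^2+q_0^0(W_D)>0.$$

By Theorem 3.1(i) and Lemma 3.1(i), $q_0$ is positive for small $\varepsilon$ on the nonzero functions whose components are orthogonal to $u,u,v,v$, respectively.

The vectors $(u,-u,0,0)$ and $(0,0,v,-v)$ lie in $\ker L_0$. Subtracting multiples of them, we see that $q_0\ge0$ on the subspace

$$\langle W_1+W_2,u\rangle=\langle W_3+W_4,v\rangle=0,$$

with equality only on their span. By (4.4), there is no non-real eigenvalue.

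This subspace has codimension two, so the negative index is at most 2. On the span of $(u,u,0,0)$ and $(0,0,v,v)$ we have $q_0(W)=-2\int g|\xi\cdot W|^2r\,dr$. This is negative definite, since $u^2$ and $v^2$ are linearly independent. ∎

### 4.2 The sector $m=2$

**THEOREM 4.2.** *The following hold for small $\varepsilon$.*

*(a) If $\rho_0<\rho^*$, then (2.2) with $m=2$ has no non-real eigenvalue.*

*(b) If $\rho^*<\rho_0\le\infty$, it has eigenvalues converging to a point $\omega_0$ with $0<\operatorname{Re}\omega_0<t_1$ and $0<\operatorname{Im}\omega_0<19$.*

*(c) If $\rho_0<\infty$, then $L_2$ has negative index 1.*

*Proof.* (a) Let $\omega\in I$ attain the maximum in (2.4). Then $F_2(\omega)>0$, and all Dirichlet eigenvalues are positive. By Lemma 4.1 and Theorem 3.1, $L_2-\omega S$ is positive definite. Now use (4.4).

(b) Theorem 5.1 provides a zero $\omega_0$ of $F_2$ in the stated rectangle. Put

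$$T_\varepsilon(\omega)=1-(L_2+C_0)^{-1}(C_0+\omega S).$$

By Theorem 3.1, these analytic families converge in norm, locally uniformly in $\omega$, to a family $T_0(\omega)$. For non-real $\omega$, $T_0(\omega)$ is invertible exactly when $F_2(\omega)\neq0$.

Take a small disc about $\omega_0$ with no zero of $F_2$ on its boundary. The inverses $T_\varepsilon^{-1}$ are uniformly bounded on that boundary. If they existed throughout the disc along a subsequence, the maximum principle would bound $T_\varepsilon(\omega_0)^{-1}$, and $T_0(\omega_0)$ would be invertible.

So $L_2-\omega S$ fails to be invertible somewhere in the disc. For non-real $\omega$ it is a relatively compact perturbation of an invertible diagonal operator. Hence this point is an eigenvalue.

(c) We have $q_2(0,0,0,v)<0$. It suffices to show $\nu_2>0$ at $\omega=0$. There $d_1=0<d_2$, so $\nu_2\ge0$.

If $\beta>0$, the fourth component of a null vector forces $\zeta=0$, and (4.1) shows that the kernel is trivial. If $\beta=0$, the last two components decouple and contribute one zero eigenvalue. The form on the first two is positive, since $A(0)=t_0-2>0$. In both cases $\nu_2>0$. ∎

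### 4.3 Proof of Theorem 2.1

Theorems 4.1 and 4.2 give (a) and the eigenvalue in (b). The constant $c_\delta$ exists because every sequence has a subsequence to which Theorem 4.2(b) applies.

In the real Hessian of the action, the sector $m=0$ counts once and each sector $m\ge1$ counts twice. So the Morse index is $2+2(1+1)=6$, which is (c).

It remains to prove orbital instability. The argument is standard; compare [6]. Fix the soliton and factor out its two phases. A small perturbation $w$ satisfies

$$\dot w=\mathcal Aw+\mathcal N(w),\qquad\|\mathcal N(w)\|_{H^2}\le C\|w\|_{H^2}^2.$$

Here $\mathcal A=\mathcal A_0+\mathcal B$, where $\mathcal A_0$ is a skew-adjoint Schrödinger generator with constant coefficients, and $\mathcal B$ is multiplication by a smooth, exponentially decaying matrix.

The free group maps $H^2$ boundedly into $L^2(0,1;H^{5/2}_{loc})$ [3]. By the Aubin–Lions lemma, $f\mapsto\mathcal Be^{t\mathcal A_0}f$ is compact from $H^2$ into $L^2(0,1;H^2)$. Duhamel's formula shows that $e^{\mathcal A}-e^{\mathcal A_0}$ is compact. Thus the spectrum of $e^{\mathcal A}$ outside the unit disc consists of isolated eigenvalues of finite multiplicity. Consequently $\mathcal A$ has an eigenvalue of maximal real part $\sigma>0$, and $\|e^{t\mathcal A}\|\le Ce^{3\sigma t/2}$ for $t\ge0$.

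Let $X$ be spanned by the real and imaginary parts of a corresponding eigenvector, and let $0\ne w_0\in X$. For $w(0)=\epsilon' w_0$, Duhamel's formula and a continuity argument give

$$\|w(t)-\epsilon'e^{t\mathcal A}w_0\|_{H^2}\le C(\epsilon'e^{\sigma t})^2$$

as long as $\epsilon'e^{\sigma t}\le\eta$, with $\eta$ small and fixed.

The tangent space of $\mathcal O$ at $\mathbf U$ is $\mathcal A$-invariant with purely imaginary spectrum, so it meets $X$ only at zero. When $\epsilon'e^{\sigma t}=\eta$, the $L^2$-distance of the solution from $\mathcal O$ is therefore at least $c\eta-C\eta^2>0$. This bound is independent of $\epsilon'$. ∎

When $u\equiv0$, an eigenvector with non-real $\omega$ has $W_1=W_2=0$. Thus the charge-one vortex of the *scalar* saturable equation is also linearly and orbitally unstable at strong saturation.

## 5 Zeros of the Dispersion Function

**LEMMA 5.1.** *$B<0$ on $I$, the maximum in (2.4) is attained, and $1.24<\rho^*<1.25$.*

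*Proof.* By (2.3), $A$ and $B$ are concave on $I$. The classical formulas

$$D_k(z)=k-\cfrac{z}{2k+2-\cfrac{z}{2k+4-\cdots}},\qquad 2zD_k'(z)=k^2-z-D_k(z)^2$$

give the following values, with errors below $2\cdot10^{-4}$.

| $\omega$ | 8 | 9 | 10 | 11 |
|---|---|---|---|---|
| $A(\omega)$ | 2.7774 | 2.4527 | | |
| $B(\omega)$ | −0.9518 | −0.7778 | −0.7229 | −0.7715 |

To the same accuracy, $A'(9)=-0.3596$ and $B'(9)=0.1109$.

The tangent at 9 shows that $B<0$ for $\omega\le11$. Since $B(11)<B(10)$, $B$ decreases afterwards. The quotient $A/(-B)$ tends to $0$ and $-\infty$ at the two ends of $I$ and is positive at 9. So it attains its maximum, and its value at 9 gives $\rho^*>1.24$.

The concave function $f=A+3.17B$ satisfies

$$f(8)<f(9)<-0.012,\qquad-0.009<f'(9)<0.$$

The tangent at 9 gives $f<0$ for $\omega\ge8$, and concavity gives $f\le f(8)$ for $\omega<8$. Hence $\rho^*<3.17\,t_0/t_1<1.25$. ∎

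**THEOREM 5.1.** *If $\rho^*<\rho_0\le\infty$, then $F_2=\alpha A+\beta B$ has a zero with $0<\operatorname{Re}\omega<t_1$ and $0<\operatorname{Im}\omega<19$.*

*Proof.* Write $\omega=x+iy$ and put

$$P_k(z)=\sum_n\frac{2j_{k,n}^2}{|j_{k,n}^2-z|^2}.$$

By (2.3), $\operatorname{Im}F_2=y\,\Theta$, where

$$\Theta=\alpha\big[P_2(t_0-\omega)-P_2(t_0+\omega)\big]+\beta\big[P_1(t_1-\omega)-P_3(t_1+\omega)\big].$$

The first bracket is zero for $x=0$ and negative for $x>0$. Also $\beta>0$. We examine the four sides of the rectangle $[0,t_1]\times[0,19]$.

*Bottom.* Since $(0,t_1]\subset I$ and $\rho_0>\rho^*$, we have $F_2<0$ on $(0,t_1]$.

*Top.* Let $z=X+iY$ with $|Y|=19$. If $X\le0$, then (2.3) gives $\operatorname{Re}D_k(z)\ge k$. For $X\ge0$ and $t>0$,

$$\operatorname{Re}\frac{z^2}{t-z}=\frac{t(X^2-Y^2)-X|z|^2}{|t-z|^2}\le\frac{(X^2-361)_+}{38}.$$

Using $z/(t-z)=z/t+z^2/(t(t-z))$ in (2.3), we obtain

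$$\operatorname{Re}D_k(z)\ge k-\frac1{2k+2}\Big(X+\frac{(X^2-361)_+}{38}\Big).$$

By convexity, $((t_1+x)^2-361)_+/38\le x$ for $0\le x\le t_1$. Hence, on the top side,

$$\operatorname{Re}B\ge6-\frac{t_1+2x}8-\frac{t_1-x}4=6-\frac{3t_1}8>0,\qquad\operatorname{Re}A\ge6-\frac{t_0+2t_1}6>0.$$

*Left.* Let $z=t_1+iy$ with $0<y\le19$. The function

$$h(t)=\frac{2t}{|t-z|^2}=\frac2{t+|z|^2/t-2t_1}$$

satisfies $h(t)>h(t')$ whenever $0<t<t'$ and $tt'>|z|^2$. Now $|z|^2<577<t_1t_3$ and $j_{1,n}<j_{3,n}$. Termwise comparison gives $P_1(\bar z)>P_3(z)$, so $\Theta>0$ on this side.

Moreover $\Theta\to+\infty$ as $\omega\to0$. Thus $\Theta>0$ on $\{x_0\}\times[0,19]$ for some small $x_0>0$.

*Right.* For $z=2t_1+iy$ with $0\le y\le19$, and for $t\ge t_3$, we have $|t-z|\le t$. Separating the first term of each series and using (2.3),

$$P_3(2t_1+iy)\ge\frac{2t_3}{t_1^2+y^2}+\frac18-\frac2{t_3},\qquad P_1(-iy)\le\frac{2t_1}{t_1^2+y^2}+\frac14-\frac2{t_1}.$$

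The first bound also uses $0<t_3-2t_1<t_1$. The difference $P_3(2t_1+iy)-P_1(-iy)$ exceeds $52/577-0.038>0$. Hence $\Theta<0$ on this side.

By the Poincaré–Miranda theorem, the continuous map $(\Theta,\operatorname{Re}F_2)$ vanishes at a point of $[x_0,t_1]\times[0,19]$. All four sign conditions are strict, so this point is interior. It is the required zero of $F_2$. ∎
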